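# A Multi-Item Production Planning Model with Setup Times: A Counterexample, a Correction, and a Short Proof for a Special Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

PIC is a single-period production planning model in which $P$ items, with a common demand $d$ and setup time $t$, share a capacity $c$ that is not a multiple of $t+d$. Miller, Nemhauser, and Savelsbergh stated that the $(l,S)$, cover, and reverse cover inequalities suffice to solve PIC by linear programming when setup costs are positive and inventory costs are nonnegative. We show that this statement, which allows production costs of either sign, is false. It fails exactly when $M\ge2$, $P\ge M+2$, and $d>\lambda$, where $M=\lfloor c/(t+d)\rfloor$ and $\lambda=(M+1)(t+d)-c$. We give a short, self-contained proof of the statement in all other cases, and of the equality of optimal values whenever all costs are nonnegative. The same argument shows that, with one further family of inequalities, the statement holds for every instance under its original cost assumptions.

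**Keywords:** Mixed integer programming, polyhedral combinatorics, production planning, setup times, cover inequalities

## 1 Introduction

Miller et al. [2001] study the following model, called PIC. It is the case of constant demands and setup times of a single-period relaxation of multi-item lot-sizing (Miller et al. [2003a]). With $\mathcal P=\{1,\dots,P\}$, $d>0$, and $t\ge0$, it reads

$$\min\ \sum_{i\in\mathcal P}(p^ix^i+q^iy^i+h^is^i)\tag{1}$$

subject to

$$x^i+s^i\ge d,\quad i\in\mathcal P,\tag{2}$$

$$\sum_{i\in\mathcal P}(x^i+ty^i)\le c,\tag{3}$$

$$x^i\le(c-t)y^i,\quad i\in\mathcal P,\tag{4}$$

$$x^i,s^i\ge0,\quad i\in\mathcal P,\tag{5}$$

$$y^i\in\{0,1\},\quad i\in\mathcal P.\tag{6}$$

Here $x^i$, $y^i$, and $s^i$ are the production, setup, and entering inventory of item $i$. Put $M=\lfloor c/(t+d)\rfloor$ and $\lambda=(M+1)(t+d)-c$. Like Miller et al., we assume throughout that $c>0$ is not a multiple of $t+d$.

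The main result of Miller et al. [2001] (Theorem 23 and Corollary 24) says that three families of inequalities suffice to solve PIC by linear programming (LP) whenever $q>0$ and $h\ge0$. The sign of $p$ is unrestricted. Indeed, their dominant solutions include points with $x^i>d$, which can be uniquely optimal only if $p^i<0$. Their argument passes through several extended formulations and a projection cone. Its decisive step, Lemma 21, is a case analysis of the extreme rays of that cone, for which the reader is sent to Miller [1999].

**That result cannot be proved as stated, because it is false.** We prove the following instead.

- The result holds for all admissible costs if and only if $d\le\lambda$, or $M\le1$, or $P\le M+1$.
- For every instance, the LP has the correct optimal value if $p,q,h\ge0$.
- For every instance, the result holds for all admissible costs once a family of *mixed cover inequalities* is added.

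The positive statements come from one argument. We charge a price for capacity, sort the items, and add up inequalities for the initial segments of the sorted list with explicit weights. No extended formulation, projection, or outside polyhedral result is needed.

The closest classical result is the description of the constant-capacity single-node flow set by flow covers (Padberg, Van Roy, and Wolsey [1985]). Weighting a chain of sets by successive differences is the device of Edmonds [1970]. The test points of Lemma 4 are suggested by the extreme points listed in Miller et al. [2001]. Mixed covers resemble lifted flow covers (Gu, Nemhauser, and Savelsbergh [1999]; Atamtürk, Nemhauser, and Savelsbergh [2001]), and Miller et al. [2003a] also discuss strengthening by lifting. They may well be obtainable by those procedures; our contribution is to show that they repair the theorem.

We know of no earlier correction or alternative proof. The abstract of the journal version (Miller et al. [2003b]) repeats the claim. We have not examined the body of that version or the thesis, so our comments refer to the 2001 text.

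Section 2 presents the inequalities, Section 3 the counterexamples, and Section 4 the main proof. Section 5 treats separation.

## 2 Polyhedral Results for PIC

Let $X$ be the set defined by (2)–(6). Let $\hat X$ be the polyhedron of Miller et al. [2001], defined by (2)–(5) and

$$0\le y^i\le1,\quad i\in\mathcal P,\tag{7}$$

$$s^i+dy^i\ge d,\quad i\in\mathcal P,\tag{8}$$

$$\sum_{i\in S}s^i\ge(|S|-M)\lambda+\sum_{i\in S}(d-\lambda)(1-y^i)+\frac{\lambda}{t+d}\sum_{i\in T}\big(x^i-(d-\lambda)y^i\big),\tag{9}$$

$$\sum_{i\in A}s^i\ge|A|(t+d)\sum_{i\in U}y^i-\sum_{i\in A}t(1-y^i)-\sum_{i\in U}\big((c-t)y^i-x^i\big).\tag{10}$$

The inequalities (8) are the $(l,S)$ inequalities of Barany, Van Roy, and Wolsey [1984]. The *cover inequalities* (9) range over disjoint sets $S,T$ with $|S|>M$. The *reverse cover inequalities* (10) range over disjoint sets $A,U$ with $1\le|A|\le M$. We also allow $A=\emptyset$, for which (10) follows from (4).

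**Definition 1** (Miller et al. [2001]) *A point of a set is a* dominant solution *if it is the unique minimizer of (1) over that set for some $(p,q,h)$ with $q>0$ and $h>0$.*

Their Theorem 23 asserts that $X$ and $\hat X$ have the same dominant solutions.

We write $f(Q)=\sum_{i\in Q}f^i$ and $\xi^+=\max\{\xi,0\}$. Put $a=t+d$ and $r=a-\lambda$, so that $c=Ma+r$ and $0<r<a$. We use the coordinates $(w,y,u)$, where

$$w^i=x^i+ty^i,\qquad u^i=s^i+dy^i-d.$$

Then (3) becomes $w(\mathcal P)\le c$. By (2), (4), (5), (7), and (8), each triple $(w^i,y^i,u^i)$ lies in the cone

$$D=\{(w,y,u):\ 0\le w\le cy,\ \ u\ge0,\ \ ay-u\le w\}.$$

With $k=|A|$, the inequalities (9) and (10) become

$$\sum_{i\in S}(\lambda y^i-u^i)+\frac\lambda a\sum_{i\in T}(w^i-ry^i)\le M\lambda,\tag{11}$$

$$\sum_{i\in A}(ay^i-u^i)+\sum_{i\in U}\big(w^i-(c-ka)y^i\big)\le ka.\tag{12}$$

For disjoint, possibly empty, sets $A,S,T,U$ with $k=|A|\le M$, the *mixed cover inequality* is

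$$\sum_{i\in A}(ay^i-u^i)+\sum_{i\in S}(\lambda y^i-u^i)+\frac\lambda a\sum_{i\in T}(w^i-ry^i)+\sum_{i\in U}\big(w^i-(M-k+1)ry^i\big)\le M\lambda+kr.\tag{13}$$

Let $X^*$ be the set of points of $\hat X$ that satisfy all of (13).

We will use the identity

$$w-(M-k+1)ry=\tfrac\lambda a(w-ry)+\tfrac ra\big(w-(c-ka)y\big).\tag{14}$$

For $k=0,\dots,M$, define on $D$ the nonnegative functions

$$R_k=\big(w-(c-ka)y\big)^+,\qquad C_k=\max\big\{\lambda y-u,\ \tfrac\lambda aR_M+\tfrac raR_k\big\}.$$

Note that $R_0=0$. Also $C_M=R_M$, because $\lambda y-u\le w-ry$ on $D$. A superscript $i$ denotes evaluation at $(w^i,y^i,u^i)$.

By (14), $C_k^i$ is the largest amount that item $i$ can contribute to (13) by being placed in $S$, in $T$, in $U$, or in none of the sets. Hence, for a fixed $A$, the families (12) and (13) are equivalent to

$$\sum_{i\in A}(ay^i-u^i)+\sum_{i\notin A}R_k^i\le ka,\tag{15}$$

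$$\sum_{i\in A}(ay^i-u^i)+\sum_{i\notin A}C_k^i\le M\lambda+kr.\tag{16}$$

The next two proofs use the auxiliary inequality

$$\sum_{i\in A\cup S}(ay^i-u^i)+\sum_{i\in T\cup U}(w^i-ry^i)\le Ma.\tag{17}$$

It holds whenever $y(T\cup U)\ge1$, since its left side is then at most $w(\mathcal P)-r$. Moreover, **(17) and (12) imply (13)**: add them with weights $\lambda/a$ and $r/a$, and use (14) and $u^i\ge0$ for $i\in S$.

**Proposition 1 (Validity)** $X\subseteq X^*\subseteq\hat X$.

**Proof:** Fix a point of $X$. It satisfies (8), because $y^i=0$ forces $x^i=0$ and $s^i\ge d$. Since (11) is a case of (13), it remains to check (12) and (13). An item with $y^i=0$ contributes at most zero to these, so we may assume that $y^i=1$ on $T\cup U$.

The left side of (12) is at most $ka$ if $U=\emptyset$, and at most $w(\mathcal P)-(c-ka)\le ka$ otherwise.

If $T\cup U\ne\emptyset$, then (17) holds, and (13) follows. Otherwise let $N=\{i\in A\cup S:y^i=1\}$. The left side of (13) is at most $kr+|N|\lambda-u(N)$, which suffices if $|N|\le M$. If $|N|>M$, use $u(N)\ge|N|a-c\ge(|N|-M)\lambda$. □

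**Proposition 2 (Redundancy)** *Inequality (13) holds on $\hat X$ unless $|A\cup S|>M$, $U\ne\emptyset$, and $1\le k\le M-1$. In particular, $X^*=\hat X$ if $M\le1$ or $P\le M+1$.*

**Proof:** Suppose that $n=|A\cup S|\le M$. It suffices to prove (17) when $y(T\cup U)<1$. Inequality (12) for the sets $A\cup S$ and $T\cup U$ bounds the left side of (17) by $na+(M-n)a\,y(T\cup U)\le Ma$.

Now suppose that $n>M$. If $U=\emptyset$, then (13) is the sum of (11), for the sets $A\cup S$ and $T$, and the bounds $ry^i\le r$, $i\in A$. If $k=0$, then by (14) and $w^i\le cy^i$, moving all of $U$ into $T$ does not decrease the left side, and we are in the previous case. If $k=M$, then (16) coincides with (15). □

## 3 Counterexamples

Take $P=4$, $t=0$, $d=2$, and $c=5$, so that $a=M=2$ and $\lambda=r=1$. The mixed cover inequality with $A=\{1\}$, $S=\{2,3\}$, $T=\emptyset$, $U=\{4\}$ is

$$s^1+s^2+s^3+y^2+y^3+2y^4-x^4\ge3.\tag{18}$$

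Consider the following point.

| $i$ | $x^i=w^i$ | $y^i$ | $s^i$ | $u^i$ | $ay^i-u^i$ | $R_1^i$ | $R_2^i$ | $C_0^i$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 3/2 | 1 | 1/2 | 1/2 | 3/2 | 0 | 1/2 | 1/2 |
| 2, 3 | 1 | 1/2 | 1 | 0 | 1 | 0 | 1/2 | 1/2 |
| 4 | 5/4 | 1/4 | 3/2 | 0 | 1/2 | 1/2 | 1 | 1/2 |

It satisfies (2)–(5), (7), and (8). It satisfies every cover inequality, because $\sum_iC_0^i=2=M\lambda$. The largest left side of (15) is $2$ for $k=1$ and $4$ for $k=2$. Thus the point lies in $\hat X$, although the left side of (18) is only $11/4$.

Now let

$$p=(0,0,0,-12),\qquad q=(1,12,12,24),\qquad h=(12,12,12,1).$$

The objective is $12$ times the left side of (18), plus $y^1+s^4$. It is at least $36$ on $X$, and it equals $35.5$ at our point. So the LP over $\hat X$ does not solve PIC.

This failure is not peculiar to $t=0$.

**Proposition 3** *If $d>\lambda$, $M\ge2$, and $P\ge M+2$, then there are costs with $q>0$ and $h>0$ for which the minimum of (1) over $\hat X$ is smaller than the minimum over $X$.*

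**Proof:** Let $S=\{2,\dots,M+1\}$, $j=M+2$, and $z=d+(M-1)\lambda$. Give weight $(d-\lambda)/r$ to (13) for the sets $\{1\},S,\emptyset,\{j\}$, and weight $t/r$ to (11) for the sets $\{1\}\cup S,\{j\}$. The weights sum to one, and we obtain the valid inequality

$$g:=(dy^1-u^1)+\sum_{i\in S}(\lambda y^i-u^i)+\tfrac da(w^j-cy^j)+zy^j\le z.$$

For small $\varepsilon>0$, put $\kappa=\frac{M-1}{M}-\varepsilon+\frac{a\varepsilon}{M\lambda}$ and

$$(w^i,y^i,u^i)=\begin{cases}(a-a\varepsilon,\ 1,\ a\varepsilon)&i=1,\\ (a\kappa,\ \kappa,\ 0)&i\in S,\\ (c\varepsilon,\ \varepsilon,\ 0)&i=j,\\ (0,0,0)&\text{otherwise.}\end{cases}$$

Constraints (2), (4), (5), (7), and (8) are immediate, and (3) holds because $w(\mathcal P)=Ma<c$ at $\varepsilon=0$. The other constraints of $\hat X$ hold as well:

- For (11), we have $\sum_iC_0^i=(\lambda-a\varepsilon)+M\lambda\kappa+M\lambda\varepsilon=M\lambda$.
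- For (15) with $k<M$, each $ay^i-u^i$ is at most $a(1-\varepsilon)$, while $R_k^j=ka\varepsilon$ and all other $R_k^i$ vanish.
- For (15) with $k=M$, the left side at $\varepsilon=0$ is $Ma-r\,y(\mathcal P\setminus A)$. This is less than $Ma$, since $M+1$ items have $y^i>0$.

At this point of $\hat X$ we have $g=z+(d-\lambda)\varepsilon>z$. Up to a constant,

$$-g=s^1+\sum_{i\in S}\big(s^i+(d-\lambda)y^i\big)-\tfrac dax^j+\big(\tfrac da(c-t)-z\big)y^j.$$

Since $d>\lambda$, we have $c-t>Ma$, so the last coefficient exceeds $Md-z>0$. Thus $-g$ is an objective with $q,h\ge0$ for which the two minima differ. Adding a sufficiently small positive number to every $q^i$ and $h^i$ preserves the gap. □

## 4 Solving PIC by Linear Programming

Let $e(w)=(w,1,(a-w)^+)$. The following lemma reduces a comparison of functions on $D$ to finitely many points.

**Lemma 4** *Let $\Psi$ be a nonnegative combination of the functions $R_k$ and $C_k$, and let $g$ be a linear function of $(w,y,u)$ that is nonincreasing in $u$. If $g\le\Psi$ at the test points $e(0)$, $e(a)$, and $e(c-ma)$, $m=0,\dots,M$, then $g\le\Psi$ on $D$.*

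**Proof:** If $y=0$, then $w=0$ and $g\le0\le\Psi$. By homogeneity we may therefore take $y=1$.

Cut the region $0\le w\le c$, $u\ge(a-w)^+$ along the lines $w=c-ma$. Every $R_k$ is affine on each resulting strip, and so is $C_M=R_M$. If $M\ge1$, also cut the triangle with vertices $e(r),e(a),e(r+a)$ from the strip $r\le w\le r+a$. Its upper side lies on the line $\lambda-u=\frac\lambda a(w-r)$. Hence, for $k<M$, the function $C_k$ equals $\lambda-u$ on the triangle and $\frac\lambda aR_M+\frac raR_k$ elsewhere.

Thus $\Psi$ is affine on every cell, and all vertices of the cells are test points. The only unbounded direction of a cell is that of increasing $u$, along which $\Psi$ is constant and $g$ does not increase. □

**Theorem 5** *Let $q\ge0$ and $h\ge0$, and let $p$ be arbitrary.*

*(a) The minimum of (1) over $X^*$ equals its minimum over $X$.*

*(b) The same is true of $\hat X$ if $d\le\lambda$, or $M\le1$, or $P\le M+1$, or $p\ge0$.*

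**Proof:** The objective (1) equals $d\,h(\mathcal P)-\sum_ig^i$, where

$$g^i=b^iy^i+\pi^i(w^i+u^i-ay^i)-H^iu^i,$$

$$\pi^i=-p^i,\qquad H^i=h^i-p^i,\qquad b^i=dH^i-q^i.$$

Let $z$ be the maximum of $\sum_ig^i$ over $X$. By Proposition 1, for (a) it suffices to prove $\sum_ig^i\le z$ on $X^*$.

If $H^i<0$, then $g^i=H^ix^i-q^iy^i-h^i(x^i+s^i-d)\le0$ on $\hat X$. Replace the costs of such an item by zero. This can only increase $g^i$. It leaves $z$ unchanged, since the item can always be reset to $(x^i,y^i,s^i)=(0,0,d)$. So we assume $H^i\ge0$ for all $i$. Write

$$G^i(w)=g^i(e(w))=b^i+\pi^i(w-a)^+-H^i(a-w)^+.$$

We then have

$$\pi^i\le H^i,\qquad b^i\le aH^i,\tag{19}$$

$$b(Q)+G^j(c-a|Q|)\le z\qquad\text{for }|Q|\le M,\ j\notin Q.\tag{20}$$

To see (20), first produce exactly $d$ units of each item of $Q$ and nothing else. This shows that $b(Q)\le z$. If the remaining capacity $w=c-a|Q|$ is at least $t$, giving it to $j$ proves (20). If $w<t$, then $G^j(w)\le b^j-dH^j\le0$, and (20) again follows.

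*Step 1: Price the capacity.* The continuous function

$$\phi(\mu)=\mu c+\max_{|Q|\le M}\sum_{i\in Q}(b^i-a\mu)$$

satisfies $\phi(0)\le z$ and $\phi(\mu)\ge\mu c$. Choose $\mu\ge0$ with $\phi(\mu)=z$, and replace each $g^i$ by $g^i-\mu w^i$ and $z$ by $z-\mu c$. By (3), it suffices to prove the new inequality $\sum_ig^i\le z$.

The replacement lowers $b^i,\pi^i,H^i$ by $a\mu,\mu,\mu$, respectively. It therefore preserves (19) and (20), and now $z=\max_{|Q|\le M}b(Q)$.

*Step 2: Sort the items.* Number the items so that $b^1\ge\dots\ge b^P$. Let $K$ be the smaller of $M$ and the number of positive $b^i$. Put $\eta=(b^{K+1})^+/\lambda$, or $\eta=0$ if $K=P$. Then

$$z=b^1+\dots+b^K,\qquad K\eta=M\eta,\qquad b^j\le\lambda\eta\le b^i\quad\text{for }i\le K<j.$$

We claim that

$$\pi^i\le0,\qquad H^i\ge\max\{\eta,\ b^i/a\}\qquad\text{for }i\le K,\tag{21}$$

$$G^j(c-ma)\le\sum_{i=m+1}^Kb^i\qquad\text{for }j>K,\ 0\le m\le M,\tag{22}$$

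where an empty sum is zero.

For $i\le K$, apply (20) to item $i$ and $Q=\{1,\dots,K\}\setminus\{i\}$. This gives $\pi^i(c-Ka)\le0$. By (19), $H^i\ge b^i/a>0$. If $\eta>0$, then $K=M$, and (20) with $Q=\{1,\dots,M+1\}\setminus\{i\}$ gives $\lambda\eta-\lambda H^i\le0$. This proves (21).

For $m\le K$, inequality (22) is (20) with $Q=\{1,\dots,m\}$. If $K<m\le M$, then $\eta=0$, so $G^j$ is nonpositive at $0$, at $a$, and at $c-Ka$. It is affine between consecutive ones of these points, so $G^j(c-ma)\le0$.

*Step 3: Add the inequalities.* For $i=1,\dots,K$, set

$$\alpha_i=(b^i/a-\eta)^+,\qquad\gamma_i=\min\{\eta,\ (b^i-\lambda\eta)/r\}.$$

Both sequences are nonnegative and nonincreasing. By the definitions and (21),

$$\gamma_i\le\eta,\qquad\lambda\eta+a\alpha_i+r\gamma_i=b^i,\qquad\eta+\alpha_i\le H^i.\tag{23}$$

Put $\gamma_0=\eta$ and $\alpha_{K+1}=\gamma_{K+1}=0$. For $A=\{1,\dots,k\}$, take (15) with weight $\alpha_k-\alpha_{k+1}$, $k=1,\dots,K$, and (16) with weight $\gamma_k-\gamma_{k+1}$, $k=0,\dots,K$. Add these inequalities. The right side of the sum is

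$$M\lambda\eta+\sum_{i=1}^K(a\alpha_i+r\gamma_i)=z.$$

It remains to show that each item contributes at least its $g^i$ to the left side.

An item $i\le K$ belongs to $A$ exactly when $k\ge i$. Since $R_k\ge0$ and $C_k\ge\lambda y-u$, it contributes at least

$$(\alpha_i+\gamma_i)(ay^i-u^i)+(\eta-\gamma_i)(\lambda y^i-u^i)=b^iy^i-(\eta+\alpha_i)u^i.$$

This is at least $g^i$, by (23) and $\pi^i\le0$.

An item $j>K$ contributes the value at $(w^j,y^j,u^j)$ of

$$\Psi=\sum_{k=1}^K(\alpha_k-\alpha_{k+1})R_k+\sum_{k=0}^K(\gamma_k-\gamma_{k+1})C_k.$$

The coefficient of $u^j$ in $g^j$ is $\pi^j-H^j\le0$, so by Lemma 4 we need only check the test points.

- At $e(0)$, we have $g^j=b^j-aH^j\le0\le\Psi$.
- At $e(a)$, every $C_k$ is at least $\lambda$, so $g^j=b^j\le\lambda\eta\le\Psi$.
- At $e(c-ma)$, we have $R_k=a(k-m)^+$ and $C_k\ge\lambda(M-m)+r(k-m)^+$. Hence, by (23) and (22),
$$\Psi\ge(M-m)\lambda\eta+\sum_{i=m+1}^K(a\alpha_i+r\gamma_i)=\sum_{i=m+1}^Kb^i\ge g^j.$$

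This proves (a).

*Part (b).* If $M\le1$ or $P\le M+1$, then $\hat X=X^*$ by Proposition 2. For the other two cases we use (16) only with $A=\emptyset$, which holds on $\hat X$ by the same proposition.

Suppose that $d\le\lambda$. Then $b^i\le\lambda H^i$ before Step 1, and Step 1 preserves this. In Step 3 take instead $\gamma_i=0$ and $\alpha_i=(b^i-\lambda\eta)/a$ for $1\le i\le K$. Since $\eta+\alpha_i\le b^i/\lambda\le H^i$, the conditions (23) still hold, and the rest of Step 3 is unchanged.

Suppose that $p\ge0$, so that all $\pi^i\le0$. For $j>K$, we have $G^j\le0$ at $0$ and at $r$, by (19) and (22). For $w\ge a$, we have $G^j(w)\le b^j\le\lambda\eta$. Lemma 4 therefore gives $g^j\le\eta C_0^j$. For $i\le K$, (21) and $y^i\le1$ give $g^i\le b^i-\lambda\eta+\eta C_0^i$. Summing yields $\sum_ig^i\le z-K\lambda\eta+M\lambda\eta=z$. □

We now pass from optimal values to solutions.

**Corollary 6** *The sets $X$ and $X^*$ have the same dominant solutions. The sets $X$ and $\hat X$ have the same dominant solutions if and only if $d\le\lambda$, or $M\le1$, or $P\le M+1$.*

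**Proof:** Each of these sets is a finite union of polyhedra on which $(x,y)$ is bounded and $s\ge0$. For $h>0$, the minimum of (1) is therefore attained on a fixed finite set of vertices, and a unique minimizer remains optimal for all nearby costs.

Let $L$ be $X^*$ or $\hat X$, and suppose that the minima over $L$ and $X$ agree whenever $q,h>0$. A unique minimizer over $L$ then lies in $X$ and is the unique minimizer there. Conversely, a unique minimizer over $X$ is optimal over $X$, and hence over $L$, for all nearby costs. This forces it to be the unique minimizer over $L$. Theorem 5 now gives the positive assertions.

In the remaining case, perturb the costs of Proposition 3 so that the gap persists and the minimizer over $\hat X$ is unique. That minimizer is a dominant solution of $\hat X$ outside $X$. □

**Corollary 7** *Let $q>0$ and $h\ge0$. Every optimal vertex of $X^*$ is an optimal solution of PIC. The same is true of $\hat X$ if $d\le\lambda$, or $M\le1$, or $P\le M+1$, or $p>0$.*

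**Proof:** A small perturbation of the costs makes the given vertex the unique optimum and preserves the strict inequalities assumed of $q$ and $p$. The perturbed $h$ is nonnegative, since otherwise the LP would be unbounded. By Theorem 5 the vertex lies in $X$. It is optimal there for the original costs, because $X\subseteq X^*\subseteq\hat X$. □

**Corollary 8** *If $t=0$, then $X^*=\operatorname{conv}(X)$.*

**Proof:** Let $h\ge0$, and replace each negative $q^i$ by zero. Since $y^i$ can be raised to one without affecting feasibility, the minimum over $X$ increases by exactly $\sum_i(-q^i)^+$. The minimum over $X^*$ increases by at most this amount. Theorem 5 and $X\subseteq X^*$ then show that the original minima agree. If some $h^i<0$, both minima are $-\infty$. Finally, $\operatorname{conv}(X)$ is closed, being a polytope plus the cone of nonnegative $s$-directions. □

## 5 Separation for Mixed Cover and Reverse Cover Inequalities

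The added inequalities do not make separation harder.

**Proposition 9** *Given a point satisfying (2)–(5), (7), and (8), one can find a violated inequality (12) or (13), or show that none exists, with $\mathcal O(P^2\log P)$ arithmetic operations and comparisons.*

**Proof:** Fix $k\le\min\{M,P\}$. The left side of (16) equals

$$\sum_{i\in\mathcal P}C_k^i+\sum_{i\in A}(ay^i-u^i-C_k^i).$$

It is maximized by letting $A$ consist of the $k$ items with the largest values of $ay^i-u^i-C_k^i$. The terms attaining the maxima $C_k^i$ determine $S$, $T$, and $U$. The same procedure applies to (15). Thus two sorts suffice for each $k$. □

This includes the cover inequalities, which are instances of (13).

## 6 Conclusions and Future Directions

For $q>0$, $h\ge0$, and unrestricted $p$, the inequalities of Miller et al. [2001] are sufficient for all such costs exactly when $d\le\lambda$, or $M\le1$, or $P\le M+1$. Adding the mixed cover inequalities makes them sufficient for every instance. In both cases the proof is an explicit weighted sum of inequalities.

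Miller et al. also ask for a linear description of $\operatorname{conv}(X)$. Corollary 8 supplies one for $t=0$. For $t>0$ and negative setup costs, it can pay to use capacity on setups without production. Our argument does not cover that situation, and we leave it open.
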